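# ON THE RATE AT WHICH A GRADIENT METHOD APPROACHES CONSTRAINED MAXIMA

Claude

*Autonomous unpublished manuscript*

## 1. The Modified Gradient Process.

Let $f,g_1,\dots,g_m$ be concave differentiable functions on $\mathbb R^n$, and let $X=\{x: x_i\ge 0,\ i\in I\}$, where the index set $I$ may be empty. Consider the program

$$\text{maximize } f(x)\quad\text{subject to } x\in X,\quad g_j(x)\ge 0,\quad j=1,\dots,m. \tag{1}$$

We assume throughout that (1) has a maximizer with Kuhn–Tucker multipliers, and we denote the maximum by $f^*$.

Let $\rho_1,\dots,\rho_m$ be concave $C^2$ functions on the real line with $\rho_j(0)=0$ and $\rho_j'>0$. Put $G_j=\rho_j\circ g_j$ and

$$\Phi(x,y)=f(x)+\sum_j y_jG_j(x),\qquad x\in X,\quad y\in Y=\mathbb R^m_+ .$$

This is the $\rho$-modified Lagrangian of Arrow and Hurwicz [1]. Its gradient process is

$$
\dot x_i=\begin{cases}0&\text{if } i\in I,\ x_i=0,\ \Phi_{x_i}<0,\\ \Phi_{x_i}&\text{otherwise,}\end{cases}
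\qquad
\dot y_j=\begin{cases}0&\text{if } y_j=0,\ G_j>0,\\ -G_j&\text{otherwise.}\end{cases}
\tag{2}
$$

The rest points of (2) are the saddle-points of $\Phi$. They are the pairs in which $x$ solves (1) with multipliers $\rho_j'(0)y_j$.

Write $z=(x,y)$. The field $(-\Phi_x,G)$ is continuous and monotone on $X\times Y$, so its sum with the normal cone is maximal monotone [3]. By [4, Theorem 3.1], every initial position in $X\times Y$ therefore determines a unique Lipschitz solution for $t\ge0$. Its right derivative satisfies (2) at every $t$, and its *speed* $v(t)=|\dot z(t)|$ is nonincreasing. Our subject is the rate of decay of $v(t)$ and of the *error*

$$E(t)=|f(x(t))-f^*|+\sum_j\max\{0,-g_j(x(t))\}.$$

Both are measured at the current position, without averaging.

## 2. Earlier Results on Convergence.

With $\rho_j(w)=w$, the process may oscillate forever on a linear program. The main result of [1] (Theorem B there) is that strictly concave $\rho_j$ make $x(t)$ converge from any initial position. It is stated for analytic data and a unique maximizer; see also [2]. Feijer and Paganini [5] applied the modification to network problems, and Cherukuri, Mallada and Cortés [6] supplied an invariance argument suited to the discontinuities of such processes. The strongest form of the theorem known to us is that of Holding and Lestas [7, Section V], who obtain global convergence for $C^2$ data without uniqueness. These theorems give no rate.

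Rates are known for other processes. Gradient processes for augmented Lagrangians converge exponentially under strong concavity and independence of the active constraint gradients [8], or under structural assumptions of polyhedral type [9]. For general convex problems, the standard splitting schemes have residuals $o(k^{-1/2})$ at the $k$th iterate, and this exponent is sharp in Hilbert space [10]. Second-order systems with time-dependent coefficients attain $O(t^{-2})$ [11].

These results do not settle the matter for (2), which has a difficulty of its own. The curvature that $\rho_j$ contributes to $\Phi$ is multiplied by $y_j$. If a constraint is binding and its multiplier tends to zero, the damping introduced by the modification disappears in the limit. Thus it is not evident that any rate holds for all programs.

## 3. The Concave Case: The Exact Rate.

**Definition.** A function $\rho_j$ as in section 1 is called *curved* if $\rho_j''(0)<0$.

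The function $1-e^{-\eta w}$, $\eta>0$, recommended in [1], is curved. Strict concavity away from the origin is not required.

**Theorem A.** *Let $f$ and the $g_j$ be concave with locally Lipschitz gradients, let (1) have a maximizer with Kuhn–Tucker multipliers, and let each $\rho_j$ be curved. Then every solution of (2) converges to a saddle-point, and*

$$v(t)=o(t^{-3/4}),\qquad E(t)=o(t^{-3/4}).$$

Neither the maximizer nor the multipliers need be unique. No strict complementarity, rank condition or second-order condition is imposed. The rate cannot be improved, even with three variables.

**Theorem B.** *Let $\rho$ be curved, and let $\omega(t)>0$ tend to zero as $t\to\infty$. There is a program (1) with $X=\mathbb R^3$, $m=2$, concave $C^2$ data, a maximizer and a strictly feasible point, for which the solution of (2) with $\rho_1=\rho_2=\rho$ and $z(0)=0$ satisfies*

$$\limsup_{t\to\infty}\ \frac{t^{3/4}}{\omega(t)}\sum_j\max\{0,-g_j(x(t))\}=\infty .$$

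*The same holds with $v(t)$ in place of the sum.*

The origin of the exponent may be described informally. Two constraints whose gradients differ by $\sigma$, and whose multipliers are of size $\alpha$, can sustain an oscillation of amplitude $\alpha$ and frequency $\sigma$. Smoothness permits $\sigma$ to be nearly of order $\alpha^{1/2}$, and the oscillation can last for a time nearly of order $\alpha^{-2}$. Its speed $\alpha\sigma$ is then nearly of order $t^{-3/4}$.

The proof of Theorem A shows that nothing slower occurs. It splits $y(t)$ into a path of finite length and a small remainder, and then integrates by parts against a weight that vanishes with $y_j$. All three theorems are proved in the Appendix.

## 4. The Linear Case and Other Special Cases.

The modification was devised for linear programs. For these the convergence is exponential, however degenerate the program.

**Theorem C.** *Under the hypotheses of Theorem A, let $\bar z=(\bar x,\bar y)$ be the limit of a solution of (2).*

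*(a) If the $g_j$ are affine and $f$ is affine or concave quadratic, then $|z(t)-\bar z|$, $v(t)$ and $E(t)$ are $O(e^{-\gamma t})$ for some $\gamma>0$.*

*(b) If $f$ and the $g_j$ are analytic, then $|z(t)-\bar z|=O(t^{-\gamma})$ for some $\gamma>0$.*

*(c) If $\bar y_j>0$ for every $j$ with $g_j(\bar x)=0$, then $v(t)$ and $E(t)$ are $o(1/t)$.*

## 5. Remarks on the Hypotheses and on Computations.

Among analytic strictly concave $\rho$, the curved ones are exactly those for which Theorem A holds. To see this, suppose $\rho''(0)=0$, and rescale the constraint so that $\rho'(0)=1$. Concavity forces $\rho'''(0)=0$, so $\psi(x)=-\rho(-x)=x+O(x^4)$. For the program "maximize $x$ subject to $-x\ge0$," the process near $(0,1)$ is

$$\dot x=1-y\psi'(x),\qquad \dot y=\psi(x).$$

There $D=x^2+(y-1)^2$ satisfies $-CD^2\le\dot D\le0$ and $v^2\ge cD$, with $C,c>0$. Every nonconstant solution starting nearby therefore has $\liminf t^{1/2}v(t)>0$.

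The speed can be evaluated without knowing the solution, unlike the distance function used as a check in [1]. Our estimates are asymptotic, however, with constants that depend on the program and the initial position. They concern the differential equations and not their finite difference approximations. The programs of Theorem B are not analytic, and we do not determine whether analyticity would permit an exponent larger than $3/4$.

## APPENDIX

The hypotheses of Theorem A are in force. In parts 1–3, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the program, the $\rho_j$, the solution and the chosen saddle-point, but not on $t$, $T$ or $K$. Relations involving derivatives hold almost everywhere.

### 1. Preliminary estimates.

Write (2) as

$$\dot x=\Phi_x+\nu,\qquad \dot y=-G+\mu,$$

where $\nu,\mu\ge0$, $\nu_i=0$ for $i\notin I$, and $\nu\cdot x=\mu\cdot y=0$. By concavity,

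$$B(x',x;y):=\Phi(x,y)+\Phi_x(x,y)\cdot(x'-x)-\Phi(x',y)\ge0 .$$

For two solutions $z,\tilde z$, direct expansion gives

$$-\tfrac12\tfrac{d}{dt}|z-\tilde z|^2=B(\tilde x,x;y)+B(x,\tilde x;\tilde y)+\nu\cdot\tilde x+\tilde\nu\cdot x+\mu\cdot\tilde y+\tilde\mu\cdot y. \tag{3}$$

Every term on the right is nonnegative. This is the distance calculation underlying [1] and [2], with all terms retained.

Fix a saddle-point $z^*=(x^*,y^*)$, and put $R(t)=|z(t)-z^*|$ and $\Gamma=-\frac12\frac d{dt}R^2$. For the constant solution $z^*$ we have $\mu^*=G(x^*)$. Thus $R$ is nonincreasing, $z$ is bounded, and

$$B(x^*,x;y)+\nu\cdot x^*+y\cdot G(x^*)\le\Gamma\le Rv,\qquad \int_t^\infty\Gamma\le\tfrac12R(t)^2. \tag{4}$$

Let $\Lambda$ be the set of $y$ for which $(x^*,y)$ is a saddle-point. Let $\pi(t)$ be the point of $\Lambda$ nearest to $y(t)$, and put $p=y-\pi$.

**Lemma 1.** *We have $|p|\le C(v+\sqrt\Gamma)$ and $\int_0^\infty|\dot\pi|<\infty$.*

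*Proof.* A vector $y\ge0$ lies in $\Lambda$ exactly when there is $\nu\ge0$, vanishing off $I$, with

$$\Phi_x(x^*,y)+\nu=0,\qquad \nu\cdot x^*=0,\qquad y\cdot G(x^*)=0.$$

This system is linear in $(y,\nu)$, so $\Lambda$ is a polyhedron. Hoffman's theorem [12] bounds the distance to the solutions of a consistent linear system by a constant times the violation. For all $(y,\nu)$ satisfying the sign and support conditions, it gives

$$\operatorname{dist}(y,\Lambda)\le C\big(|\Phi_x(x^*,y)+\nu|+\nu\cdot x^*+y\cdot G(x^*)\big). \tag{5}$$

The function $h=B(\cdot,x;y)$ is nonnegative on $\mathbb R^n$. Choose $M$, uniformly along the solution, exceeding both $|\nabla h(x^*)|$ and the Lipschitz constant of $\nabla h$ on the unit ball about $x^*$. Then

$$0\le h\big(x^*-\nabla h(x^*)/M\big)\le h(x^*)-|\nabla h(x^*)|^2/(2M).$$

By (4), this yields

$$|\Phi_x(x^*,y)-\Phi_x(x,y)|\le C\sqrt\Gamma. \tag{6}$$

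Since $\Phi_x(x,y)+\nu=\dot x$ and $\Gamma$ is bounded, (4)–(6) prove the first assertion.

The second is a familiar consequence of monotone distances. If $y^1,y^2\in\Lambda$, then $(y^2-y^1)\cdot y(t)$ differs by a constant from

$$\tfrac12|z(t)-(x^*,y^1)|^2-\tfrac12|z(t)-(x^*,y^2)|^2,$$

which is a difference of bounded monotone functions. Hence the projection of $y(t)$ on the affine hull of $\Lambda$ has finite length. Projecting further onto $\Lambda$ gives $\pi$ and does not increase length. ∎

Choose $\delta>0$ so that $\rho_j''(w)\le-c$ whenever $|\rho_j(w)|\le\delta$. Let $q_j(t)$ be the point of $[-\delta,\delta]$ nearest to $-G_j(x(t))$. Since $|\dot y_j|\le v(0)$, equations (2) give

$$c\,\dot y_j^2\le q_j\dot y_j\le\dot y_j^2,\qquad |\dot q_j|\le Cv,\qquad |q_j|\le v\ \text{ when } y_j>0. \tag{7}$$

**Lemma 2.** *We have $\int_t^\infty y_j\dot q_j^{\,2}\le Cv(t)^2$.*

*Proof.* The use of the speed as a Lyapunov function is classical (see [5]). We use difference quotients to avoid differentiating (2). Apply (3) with $\tilde z(s)=z(s+h)$, $h>0$, and put $w=g_j(x)$, $\tilde w=g_j(\tilde x)$. Concavity and $\rho_j'>0$ give

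$$B(\tilde x,x;y)\ge y_j\big[\rho_j(w)+\rho_j'(w)(\tilde w-w)-\rho_j(\tilde w)\big]\ge0 .$$

The integral of the left side over $[t,\infty)$ is at most $\frac12|z(t+h)-z(t)|^2\le\frac12h^2v(t)^2$. Divide by $h^2$ and let $h\to0$. Fatou's lemma gives

$$\int_t^\infty y_j|\rho_j''(w)|\dot w^2\le v(t)^2 .$$

Finally, $\dot q_j=-\rho_j'(w)\dot w$ where $|\rho_j(w)|<\delta$, and $\dot q_j=0$ almost everywhere else. ∎

**Lemma 3.** *We have $E\le Cv$, and for $T>0$,*

$$T\,v(t+T)^2\le 2R(t)v(t)+C\sum_j\int_t^{t+T}q_j\dot y_j . \tag{8}$$

*Proof.* The saddle-point inequalities give

$$\Phi(x,y)\ge\Phi(x^*,y)-(\dot x-\nu)\cdot(x^*-x)\ge f^*-Rv,$$

$$\Phi(x,y)=\Phi(x,y^*)+(y-y^*)\cdot(\mu-\dot y)\le f^*+Rv .$$

Since $f=\Phi+y\cdot\dot y$, we get $|f-f^*|\le Cv$. If $g_j<0$, then $\dot y_j=-G_j\ge\rho_j'(0)|g_j|$. Thus $E\le Cv$.

By (2), $d\Phi/dt=|\dot x|^2-|\dot y|^2$, so $v^2=d\Phi/dt+2|\dot y|^2$. Integrating, and using (7) and the monotonicity of $v$ and $R$, we obtain (8). ∎

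### 2. Proof of Theorem A.

We may assume that $v$ never vanishes. Let $t\ge1$. By Lemma 1, the mean of $|p|^2$ over $[t,2t]$ is at most $P^2$, where

$$P=C\Big(v(t)+t^{-1/2}\Big(\int_t^\infty\Gamma\Big)^{1/2}\Big)=Cv(t)+o(t^{-1/2}). \tag{9}$$

Let $K\ge1$ and $\beta=KP$. For a fixed $j$, define on $[t,2t]$ the Lipschitz function

$$\zeta=\min\{y_j,\beta\}\,\Big(1+\frac{p_j}{\beta}\Big).$$

Its derivative is

$$\dot\zeta=\mathbf 1_{\{y_j<\beta\}}\Big(1+\frac{p_j}\beta\Big)\dot y_j+\frac{\min\{y_j,\beta\}}{\beta}\,(\dot y_j-\dot\pi_j).$$

Now $\mathbf 1_{\{y_j<\beta\}}+\min\{y_j,\beta\}/\beta\ge1$, and the term in $\dot\pi_j$ vanishes when $y_j=0$. Hence (7) gives

$$q_j\dot y_j\le q_j\dot\zeta+\frac{|p_j|}{\beta}\,v^2+|\dot\pi_j|\,v. \tag{10}$$

Over $[t,2t]$, the last two terms integrate to at most $t\,v(t)^2/K+Cv(t)$, by Lemma 1.

We integrate the first term by parts. The boundary terms satisfy $|q_j\zeta|\le(y_j+|p_j|)v\le Cv(t)$. Moreover $|\zeta|\le\sqrt{\beta y_j}\,(1+|p_j|/\beta)$, so Lemma 2 gives

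$$\int_t^{2t}|\zeta\dot q_j|\le\Big(\beta\int_t^{2t}\Big(1+\frac{|p_j|}\beta\Big)^2\Big)^{1/2}\Big(\int_t^{2t}y_j\dot q_j^{\,2}\Big)^{1/2}\le C\sqrt{\beta t}\;v(t).$$

Inserting these bounds in (8) with $T=t$, we find

$$v(2t)^2\le\frac CK\,v(t)^2+Cv(t)\Big(\frac1t+\sqrt{\frac{KP}t}\Big),$$

with $C$ independent of $K$. Fix $K$ so that $C/K\le1/64$. The inequality of the arithmetic and geometric means, together with (9), then gives

$$v(2t)^2\le\tfrac1{32}v(t)^2+C\big(t^{-2}+P/t\big)\le\tfrac1{16}v(t)^2+o(t^{-3/2}).$$

Thus the locally bounded function $F(t)=t^{3/2}v(t)^2$ satisfies $F(2t)\le\frac14F(t)+o(1)$, and so tends to zero. The estimate for $E$ follows from Lemma 3.

A maximal monotone operator has a closed graph. Since $v\to0$, every cluster point of the bounded solution is therefore a saddle-point. The distance to such a point is nonincreasing, so the solution converges to it. ∎

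### 3. Proof of Theorem C.

Take $z^*=\bar z$, so that $R(t)\to0$.

**(a) Linear constraints.** We begin with a standard error bound. Let $\Pi_X$ be the projection on $X$. The Kuhn–Tucker pairs of (1) are the zeros of

$$\mathcal R(x,\lambda)=\Big(x-\Pi_X\big(x+\nabla f(x)+\textstyle\sum_j\lambda_j\nabla g_j(x)\big),\ \min\{\lambda,g(x)\}\Big),$$

the minimum being taken by components. Along the solution put $\lambda_j=y_j\rho_j'(g_j(x))$. Since $x=\Pi_X(x-\nu)$, the first block has norm at most $|\dot x|$. The $j$th entry of the second block vanishes if $y_j=0<g_j$, and otherwise has absolute value at most $|g_j|\le C|\dot y_j|$. Hence $|\mathcal R|\le Cv$.

In case (a), $\mathcal R$ is piecewise affine. By Robinson's theorem [13], the distance to its zero set is at most $C|\mathcal R|$ whenever $|\mathcal R|$ is sufficiently small. The locally Lipschitz map $(x,\lambda)\mapsto\big(x,(\lambda_j/\rho_j'(g_j(x)))_j\big)$ carries these zeros to saddle-points. For large $t$ there is therefore a saddle-point $z'$ within $Cv(t)$ of $z(t)$. Since $|\bar z-z'|\le|z(t)-z'|$,

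$$R(t)\le Cv(t). \tag{11}$$

We next control the multipliers whose damping disappears. Let $T\ge1$, write $R=R(t)$, and let $\hat y,\hat\nu$ be the means of $y,\nu$ over $[t,t+T]$. The mean of $\dot x$ has norm at most $2R/T$, and the mean of $\Gamma$ is at most $R^2/(2T)$. Since $\Phi_x(\bar x,\cdot)$ is affine, (4)–(6) give

$$\operatorname{dist}(\hat y,\Lambda)\le CR/\sqrt T .$$

Because $\Lambda$ is a polyhedron, there is $\delta_0>0$ such that $\bar y+\delta_0k\in\Lambda$ for every unit vector $k$ pointing from $\bar y$ to another point of $\Lambda$. The distance from $z(s)$ to $(\bar x,\bar y+\delta_0k)$ is nonincreasing with limit $\delta_0$. Expanding its square gives

$$k\cdot(y(s)-\bar y)\le R(s)^2/(2\delta_0).$$

Let $y'$ be the point of $\Lambda$ nearest to $\hat y$. If $y'\ne\bar y$, take $k$ in the direction of $y'-\bar y$ and average over $s$. This shows that $|y'-\bar y|\le|y'-\hat y|+CR^2$. In either case,

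$$|\hat y-\bar y|\le C\big(R/\sqrt T+R^2\big). \tag{12}$$

Now write

$$\int_t^{t+T}q_j\dot y_j=\big[q_j(y_j-\bar y_j)\big]_t^{t+T}-\int_t^{t+T}(y_j-\bar y_j)\dot q_j .$$

Take $t$ so large that $y_j\ge\bar y_j/2$ from then on. By (7), the boundary term is at most $2Rv(t)$. If $\bar y_j>0$, Lemma 2 bounds the last integral in absolute value by $CR\sqrt T\,v(t)$. If $\bar y_j=0$, then (7) bounds it by $CT\hat y_jv(t)$, to which (12) applies. Combining these estimates with (8) and (11), we get

$$v(t+T)^2\le C\big(T^{-1/2}+R(t)\big)v(t)^2 .$$

For a large fixed $T$, the factor on the right is eventually below $1/4$. Hence $v$ decays exponentially, and so do $R$ and $E$.

**(b) Analytic data.** The bound $|\mathcal R|\le Cv$ did not use linearity. The map $\mathcal R$ is now continuous and subanalytic. By Łojasiewicz's inequality [14, Section 6], on each compact set the distance to its zeros is at most $C|\mathcal R|^{\gamma'}$ for some $\gamma'>0$. The argument for (11) gives $R\le Cv^{\gamma'}$, and Theorem A completes the proof.

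**(c) Positive multipliers.** If $g_j(\bar x)>0$, then $y_j=0$ for large $t$, by (7). For the other indices $y_j$ is eventually bounded away from zero, and

$$\int_t^{2t}q_j\dot y_j=\int_t^{2t}q_j\dot\pi_j+[q_jp_j]_t^{2t}-\int_t^{2t}p_j\dot q_j .$$

Here $\dot\pi$ is integrable and $p\to0$. Also $p$ is square integrable, by Lemma 1 and Theorem A. By (7) and Lemma 2, the right side is $o(1)v(t)$. Thus (8) gives

$$v(2t)^2\le o(1/t)\,v(t)\le\tfrac1{16}v(t)^2+o(t^{-2}),$$

and $t^2v(t)^2\to0$ as before. ∎

### 4. Proof of Theorem B.

The program is built by the usual method of successive small perturbations. Each perturbation produces one long oscillation.

**(a) A class of programs.** By rescaling the argument of $\rho$ and the constraints, we may suppose $\rho'(0)=1$. Put $\psi(w)=-\rho(-w)$. Write $x=(a,b,u)$, label the constraints by $\pm$, and consider

$$f=-\tfrac12a^2-\varphi(b),\qquad g_\pm=-h_\pm,\qquad h_\pm=a+r_\pm(b,u),$$

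where $\varphi$ and $r_\pm$ are nonnegative, convex, $C^2$, and nondecreasing in $b$. Every such program is strictly feasible. With $\psi_\pm=\psi(h_\pm)$ and $\psi'_\pm=\psi'(h_\pm)$, the process is

$$\dot a=-a-\sum y_\pm\psi'_\pm,\qquad \dot b=-\varphi'-\sum y_\pm\psi'_\pm\,\partial_br_\pm,\qquad \dot u=-\sum y_\pm\psi_\pm'\,\partial_ur_\pm,$$

together with $\dot y_\pm=\psi_\pm$, except that $y_\pm$ is held at zero when $y_\pm=0$ and $h_\pm<0$. We always start at the origin. Note that $b$ is nonincreasing.

If $z$ and $z^\circ$ are the solutions for two such programs, monotonicity gives

$$|z(t)-z^\circ(t)|\le\int_0^t|\Delta(s)|\,ds, \tag{13}$$

where $\Delta(s)$ is the difference of the two fields $(\Phi_x,-G)$ at $z^\circ(s)$.

Call a program *settled* if its solution tends to a point $(0,\bar b,\bar u,0,0)$ such that $\varphi(\bar b)=0$ and both $r_\pm$ vanish near $(\bar b,\bar u)$. The program with $\varphi=r_\pm=0$ is settled.

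**(b) One perturbation.**

**Lemma 4.** *Let a settled program be given. For each sufficiently small $\varepsilon>0$ there is $\kappa>0$ such that, for every sufficiently large $\tau$, there is a new settled program with the following properties.*

*(i) The changes in $\varphi$ and $r_\pm$ are at most $\varepsilon$ at the origin, and their first and second derivatives are everywhere at most $\varepsilon$ in norm.*

*(ii) The limit point moves by at most $3\varepsilon$.*

*(iii) The new speed satisfies $v(\tau)\ge\kappa\tau^{-3/4}$.*

*Proof.* Fix a convex $C^2$ function $\chi$ with $\chi(s)=0$ for $s\le-\frac12$, $\chi(s)>0$ for $s>-\frac12$, and $\chi(s)=s$ for $s\ge\frac12$.

We use two constants. The first, $K$, depends only on the given program and $\rho$, and is chosen in Step 1. The second, $\theta\in(0,\frac14]$, depends only on $\rho$, and is chosen in Step 3. Take $\varepsilon<1$ so small that $5K\varepsilon^2\le\theta$ and $2\varepsilon\sup\chi''\le1$. For $\alpha>0$ put

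$$\sigma=\varepsilon\sqrt\alpha,\qquad T=\alpha^{-1/4},\qquad \tau=\frac{\theta\varepsilon^2}{8\alpha^2},\qquad \xi=u-\bar u-K\sigma .$$

Large $\tau$ corresponds to small $\alpha$, and all limits below are taken as $\alpha\to0$. Add to $r_\pm$ and to $\varphi$, respectively,

$$\alpha\,\chi\Big(1+\frac{b-\bar b}\varepsilon\pm\frac{\sigma\xi}\alpha\Big)\qquad\text{and}\qquad\alpha^2\chi\Big(\frac32+\frac{b-\bar b}\varepsilon\Big). \tag{14}$$

Their values at the origin tend to zero, and their gradients tend to zero uniformly. Their Hessians are bounded by $\varepsilon^2\sup\chi''+o(1)$. This proves (i).

*Step 1: the position at time $T$.* The old $r_\pm$ vanish on an open half-strip

$$H=\{b<\bar b+\delta_1,\ |u-\bar u|<\delta_1\},$$

and the old $\varphi$ vanishes for $b\le\bar b$. The old solution $z^\circ$ eventually has $(b^\circ,u^\circ)\in H$. From then on $u^\circ=\bar u$, and $(a^\circ,y^\circ)$ follows the process for maximizing $-a^2/2$ under two copies of the constraint $-a\ge0$. By Theorem C(a), it tends to zero exponentially.

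Along $z^\circ$, the additions to $r_\pm$ are at most $C\alpha/\varepsilon+\sigma|u^\circ-\bar u|+K\sigma^2$. For small $\alpha$ their gradients are at most $2\sigma$. Hence, in (13),

$$|\Delta|\le C\sigma\big(|y^\circ|+|u^\circ-\bar u|\big)+C(\alpha/\varepsilon+K\sigma^2)$$

for small $\alpha$, with $C$ depending only on the old program and $\rho$. Since $\alpha T=o(\sigma)$, we get

$$|z(T)-z^\circ(T)|\le C_0\sigma+o(\sigma),$$

where $C_0$ is independent of $K$ and $\varepsilon$. Choose $K=C_0+2$, and put

$$S=y_++y_-,\qquad d=y_+-y_-,\qquad W=\sqrt{d^2+2\xi^2}.$$

At time $T$ we then have

$$|a|+S=O(\sigma),\qquad b=\bar b+o(1),\qquad \sigma\le|\xi|\le W\le5K\sigma. \tag{15}$$

*Step 2: the new program is settled.* While $(b,u)\in H$, the solution obeys the equations obtained by omitting the old $r_\pm$. Those equations are symmetric under $\xi\mapsto-\xi$, $y_+\leftrightarrow y_-$. The distance from the solution to its mirror image is $\sqrt2\,W$, so by (3) $W$ is nonincreasing. As $b$ is also nonincreasing, $(b,u)$ stays in $H$ for all $t\ge T$, and

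$$\sigma|\xi|\le5K\sigma^2\le\theta\alpha\qquad(t\ge T). \tag{16}$$

The point $(0,\bar b-2\varepsilon,\bar u+K\sigma)$ is feasible and has $f=0$, so it is a maximizer with zero multipliers. By Theorem A the solution converges to a saddle-point. There $f=0$, so $a=0$ and $b\le\bar b-2\varepsilon$. The equation for $\dot a$ then gives $y=0$.

When $b\le\bar b-2\varepsilon$ and (16) holds, the arguments of $\chi$ in the additions to $r_\pm$ are at most $-\frac34$, and $\dot b=0$. The limit therefore has $b=\bar b-2\varepsilon$ and $u=\bar u+O(\sigma)$, and the new $r_\pm$ vanish near it. Thus the new program is settled and (ii) holds.

*Step 3: the sum of the multipliers stays near $\alpha$.* Let $t_1$ be the first time after $T$ at which $b=\bar b-\theta\varepsilon$. On $[T,t_1]$ all the arguments of $\chi$ are at least $\frac12$. Putting $w=a+\alpha$ and $e=S-\alpha$, we have

$$h_\pm=w+\alpha(b-\bar b)/\varepsilon\pm\sigma\xi,\qquad|h_\pm-w|\le2\theta\alpha .$$

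Let $Q=\frac32w^2+we+e^2$, a positive definite form. As long as $Q\le1$,

$$\dot w=-w-e+O(Q+\alpha^2),\qquad \dot e=kw+O(\theta\alpha+Q+\alpha^2).$$

Here $k\in\{0,1,2\}$ is the number of multipliers not being held at zero, and the implied constants depend only on $\rho$. The leading terms contribute to $\dot Q$ the amount

$$-(3-k)w^2-(4-2k)we-e^2 .$$

This is negative definite for $k=1,2$. If $k=0$, then $e=-\alpha$ and $w\le2\theta\alpha$, so $-4we\le8\theta\alpha|e|$. In all cases

$$\dot Q\le-cQ+C\sqrt Q\,(\theta\alpha+Q+\alpha^2).$$

For $Q$ below a constant depending only on $\rho$, this implies $\dot Q\le-cQ+C(\theta+\alpha)^2\alpha^2$, with new constants. By (15), $Q(T)=O(\sigma^2)$. So $Q$ remains in that range, and

$$Q(t)\le Q(T)\exp(-c(t-T))+C(\theta+\alpha)^2\alpha^2\qquad(T\le t\le t_1),$$

with $c,C$ depending only on $\rho$. In particular, $S$ and $h_\pm$ are $O(\sigma)$ on $[T,t_1]$. Since $Q(T)\exp(-cT)=o(\alpha^2)$, we can fix $\theta$, depending only on $\rho$, so that for small $\alpha$

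$$\alpha/2\le S\le3\alpha/2\qquad(2T\le t\le t_1). \tag{17}$$

At times in $[T,t_1]$ with $b\le\bar b$, we have $|\dot b|\le(\alpha^2+2\alpha S)/\varepsilon$. Up to time $2T$, therefore, $b\ge\bar b-o(1)$. After that time the bound on $|\dot b|$ is at most $4\alpha^2/\varepsilon$. Since $4\alpha^2\tau/\varepsilon=\theta\varepsilon/2$, it follows that $t_1>\tau$.

*Step 4: the oscillation survives until $\tau$.* On $[T,\tau]$,

$$\dot\xi=-\sigma(y_+\psi'_+-y_-\psi'_-). \tag{18}$$

This is $O(\sigma^2)$, and $\sigma T\to0$. Hence $W(2T)\ge|\xi(2T)|\ge\sigma/2>\alpha$.

Whenever $W<\alpha/2$ on $[2T,\tau]$, (17) gives $|d|<S$, so both multipliers are positive. Then $\dot d=\psi_+-\psi_-$, and

$$\tfrac12\tfrac d{dt}W^2=d\,\big[\psi_+-\psi_--\sigma\xi(\psi'_++\psi'_-)\big]-S\sigma\xi(\psi_+'-\psi_-').$$

Because $h_+-h_-=2\sigma\xi$, Taylor's formula bounds the right side in absolute value by $CS\sigma^2\xi^2\le C\alpha\sigma^2W^2$. Since $\alpha\sigma^2\tau\le1$, we conclude that $W(\tau)\ge c_0\alpha$, where $c_0\in(0,\frac12]$ depends only on $\rho$.

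At time $\tau$ we have $\psi'_\pm=1+o(1)$. If $|d|\ge c_0\alpha/2$, then (17) and (18) give $|\dot\xi|\ge c_0\sigma\alpha/4$. Otherwise both multipliers are positive and $|\xi|\ge c_0\alpha/2$, so $|\dot d|\ge\sigma|\xi|\ge c_0\sigma\alpha/2$. In either case

$$v(\tau)\ge\tfrac14c_0\,\varepsilon\,\alpha^{3/2}=\kappa\tau^{-3/4},\qquad \kappa=\tfrac14c_0\,\varepsilon\,(\theta\varepsilon^2/8)^{3/4}.$$

This proves (iii). ∎

**(c) Passage to the limit.** It suffices to prove the theorem for a larger $\omega$. Choose $t_0\ge1$ with $\omega$ bounded on $[t_0,\infty)$, and replace $\omega(t)$ by

$$t^{-1/4}+\sup_{s\ge t_0}\omega(s)\min\{1,s/t\}.$$

The new function tends to zero, is nonincreasing, and satisfies $\omega(t)\ge t^{-1/4}$ and $\omega(2t)\ge\omega(t)/2$. Put $\Omega(t)=\omega(t)t^{-3/4}$.

Starting from $\varphi=r_\pm=0$, apply Lemma 4 repeatedly. At stage $k$, first choose $\varepsilon_k\le2^{-k}$. Then choose $\tau_k\ge k$ so large that the new speed satisfies

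$$v(\tau_k)>k\,\Omega(\tau_k). \tag{19}$$

This is possible because $\kappa$ does not depend on $\tau$ and $\omega\to0$.

Inequality (19) survives sufficiently small further changes of the data. Indeed, by (13) the position at time $\tau_k$ changes little. The speed is lower semicontinuous in the position and the field, because $|\dot y_j|$ equals $|G_j|$ for $y_j>0$ and $\max\{0,-G_j\}$ for $y_j=0$. We choose the later $\varepsilon_i$ so that their sum lies within this tolerance for every $k$.

By (i), the data converge in $C^2$ on compact sets to a program of the class described in (a), and (19) holds for this program for every $k$. By (ii), the limit points of the successive programs converge. Their limit is feasible and has $f=0$, so it is a maximizer with zero multipliers. This proves the assertion about $v$.

Suppose, finally, that the total violation of the constraints were $O(\Omega(t))$. Then $\max\{0,\dot y_j\}\le C\Omega$, and since $y_j\ge0$,

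$$\int_t^{2t}|\dot y_j|\le y_j(t)+2\int_t^{2t}\max\{0,\dot y_j\}\le C+Ct\,\Omega(t)\le Ct\,\Omega(t).$$

By (7) and (8), $v(2t)^2\le Cv(t)\Omega(t)$. The locally bounded function $F=v/\Omega$ would then satisfy $F(2t)^2\le CF(t)$ for large $t$, and so would be bounded. This contradicts (19). ∎
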